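# Snapshots and Branches Do Not Multiply: Uniform Recovery by Multi-Branch Matching Pursuit on Stable Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Branch Matching Pursuit (MBMP) has two resources for saving measurements: the rank $r$ of the snapshots and the number $d$ of branches per node. We study how many measurements $m$ it needs to recover, without noise, every rank-$r$ signal with $K$ non-zero rows in general position. For every dictionary of $n$ unit-norm atoms in which the least singular value of any $K+1$ atoms is bounded below by a constant, we prove that $m$ is at least of order $\min\{n,K^2/\max(r,d)\}$. For $d=1$, linear independence of any $K+1$ atoms is enough. We also construct dictionaries that attain the bound up to a constant factor when $n$ is polynomial in $K$, $\max(r,d)\le K^{1-\epsilon}$, and $r\ge\min(d,\ln n)$. Without the last condition, the bound is attained up to a factor $O(\ln n)$. In this setting the MB-coherence guarantee can be improved by a factor of order $\max(r,d)$, and by no more.

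## I. Introduction

Greedy methods recover a sparse signal by growing its support one index at a time, so a single wrong choice can be fatal. Two remedies are common. A rank-aware method scores atoms against the whole signal subspace, as in Rank Aware Order Recursive Matching Pursuit (RA-ORMP) [3]. A tree search keeps several candidates at each step. The MBMP algorithm of Rossi, Haimovich and Eldar [1] uses both, with the aim of reducing the number of antennas in a MIMO radar. Its guarantees, MB-ERC and MB-coherence, extend Tropp's theory [2] to trees. They leave open how the number of measurements scales with the rank $r$ and the number of branches $d$.

Each resource has been studied through the restricted isometry property. For RA-ORMP, an isometry constant of order $\sqrt{r/K}$ is sufficient [5]. For a single snapshot and $d$ branches, Multipath Matching Pursuit succeeds with a constant of order $\sqrt{d/K}$ [6]. Up to logarithms, random dictionaries meet these conditions with $K^2/r$ and $K^2/d$ measurements. One might therefore hope that MBMP needs only about $K^2/(rd)$.

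The published converses that we know of do not address this hope. Some exhibit one bad dictionary with a prescribed isometry constant (see [5], [7]). Rauhut [8] rules out uniform recovery by Orthogonal Matching Pursuit from few random Fourier samples. Neither kind of result excludes a better designed dictionary.

This paper makes three contributions.

(*i*) Every stable dictionary needs order $\min\{n,K^2/\max(r,d)\}$ measurements. Stability means a constant lower bound on the least singular value of any $K+1$ atoms. The bound concerns the algorithm itself, so it limits every possible uniform guarantee for such dictionaries.

(*ii*) For RA-ORMP the bound $\min\{n,K^2/r\}$ holds however ill-conditioned the dictionary is, provided that any $K+1$ atoms are independent.

(*iii*) For polynomial $n$ and $r,d\le K^{1-\epsilon}$, the bounds are attained with no logarithmic loss whenever $r\ge\min(d,\ln n)$.

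Section II states the problem. Section III gives the lower bounds, and Section IV gives the matching guarantees. Section V concludes, and the proofs are in the Appendix.

We use the following notation. The dictionary $A\in\mathbb C^{m\times n}$ always has unit-norm columns $a_i$, and $A_S$ collects those indexed by $S$. The orthogonal projector onto their span is $P_S$, and $P_S^\perp=I-P_S$. The projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. An unmarked norm is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\delta_k=\max_{|T|\le k}\|A_T^HA_T-I\|$.

## II. Sparse Recovery Problem

Let $1\le r\le K<n$. Denote by $\mathcal X(K,r)$ the set of $X\in\mathbb C^{n\times r}$ with exactly $K$ non-zero rows, any $r$ of which are linearly independent. This is the usual row-nondegenerate class [4], [5]. The data are $Y=AX$. The selections of MBMP depend only on the range of $Y$, so more than $r$ snapshots of rank $r$ change nothing.

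We recall the algorithm [1]. A node carries a provisional support $C$, which is empty at the root. With $\mathcal U=\operatorname{range}(P_C^\perp Y)$, the score of an index $g$ is
$$\frac{\|P_{\mathcal U}a_g\|}{\|P_C^\perp a_g\|}.$$
A node at level $i$ has $d_i$ children, obtained by appending each of the $d_i$ best candidates. A child and its descendants may not use the indices of its better-ranked siblings. The output is the $K$-element support with the smallest residual. RA-ORMP is the case $d_i=1$ for all $i$.

We say that MBMP *recovers* $\mathcal X(K,r)$ if it returns the support of every member. Stability is measured by
$$\alpha(A)=\min_{|T|=K+1}\sigma_{\min}^2(A_T)\le1 .$$
The spark assumption in [1] implies $\alpha(A)>0$, and always $\alpha(A)\ge1-\delta_{K+1}$. Note that $\alpha(A)>0$ forces $m>K$.

## III. Limits of MBMP

We first isolate a necessary condition at the root. Theorem 1 turns it into a bound on $m$. Theorem 2 removes the dependence on $\alpha(A)$ for one branch.

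### A. A necessary condition

**Definition 1 (Safe dictionary).** The dictionary $A$ is $(K,r,d)$*-safe* if, for every $S$ with $|S|=K$ and every $r$-dimensional subspace $\mathcal U\subset\operatorname{range}(A_S)$, fewer than $d$ indices $g\notin S$ satisfy
$$\|P_{\mathcal U}a_g\|>\max_{i\in S}\|P_{\mathcal U}a_i\|. \tag{1}$$

Suppose that $\alpha(A)>0$ and that MBMP with $d_1\le d$ recovers $\mathcal X(K,r)$. Then $A$ is safe. Otherwise, write an offending subspace as the range of $AX$, with $X$ supported on $S$. The strict inequalities (1) survive a small perturbation that puts $X$ in $\mathcal X(K,r)$. Every child of the root then contains a wrong index, so no leaf equals $S$.

### B. Lower bounds

**Theorem 1 (Any rank and any number of branches).** Let $\alpha=\alpha(A)>0$. If MBMP with $d_1\le d$ recovers $\mathcal X(K,r)$, then
$$m\ge\min\left\{\frac n8,\ \frac{2^{-36}\,\alpha^3K^2}{\max(r,d)}\right\}.$$

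*Proof:* See Appendices A and B. ∎

The proof approximates a group of atoms greedily by other atoms. Safety implies that if every available step makes little progress, then even $K$ steps make little progress on most of the group. Iterating this fact produces residuals that are almost orthogonal to half of the dictionary, which requires $m$ to be large.

**Theorem 2 (One branch, any conditioning).** Suppose that any $K+1$ atoms are linearly independent. If MBMP with $d_1=1$ recovers $\mathcal X(K,r)$, then
$$m\ge\min\left\{\frac n{12},\ \frac{2^{-17}K^2}{r}\right\}.$$

*Proof:* See Appendix C. ∎

The constants have not been optimized.

## IV. Recovery Guarantees for MBMP

Throughout this section, $r,d\le K\le n/2$ and the branch vector is $[d,\dots,d,1]$.

### A. A condition that uses both resources

**Definition 2 (Cross energy).** Let $\Theta_{r,d}(A)$ be the maximum, over disjoint sets $S,G$ with $|S|=K$ and $|G|=d$, of the sum of the $\min(r,d)$ largest squared singular values of $A_G^HA_S$.

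**Theorem 3 (Sufficient condition).** If $\delta_{2K}\le1/2$ and $\Theta_{r,d}(A)<rd/(8K)$, then MBMP recovers $\mathcal X(K,r)$.

*Proof:* See Appendix D. ∎

**Theorem 4 (Dictionaries).**

(a) Let $A$ have independent, normalized complex Gaussian columns. There is an absolute constant $c_1$ such that MBMP recovers $\mathcal X(K,r)$, and $\delta_{2K}\le1/2$, with probability at least $1-2/n$ whenever
$$m\ge c_1\left(\frac{K^2}{\max(r,d)}+\frac{K^2\ln n}{rd}+K\ln n\right).$$

(b) Fix $a>1$ and $\epsilon\in(0,1)$. Let $K$ be sufficiently large, $n\le K^a$ and $r\le K^{1-\epsilon}$. There is a dictionary with $m\le c_2(a,\epsilon)K^2/r$ and $\delta_{2K}\le1/2$ on which MBMP recovers $\mathcal X(K,r)$ for every branch vector.

*Proof:* See Appendix E. ∎

Let $m^*$ be the least $m$ for which MBMP recovers $\mathcal X(K,r)$ on some dictionary with $\alpha(A)\ge1/2$.

**Corollary 1 (Optimal order).** Fix $a>1$ and $\epsilon\in(0,1)$. For sufficiently large $K$, let $2K\le n\le K^a$ and $r,d\le K^{1-\epsilon}$. Put $m_0=\min\{n,K^2/\max(r,d)\}$. Then
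$$2^{-39}m_0\le m^*\le c_3(a,\epsilon)\,m_0\max\left\{1,\frac{\min(d,\ln n)}r\right\}.$$

*Proof:* The lower bound is Theorem 1. The identity matrix gives $m^*\le n$, and Theorem 4(b) gives $m^*=O(K^2/r)$. For $d>r$, Theorem 4(a) gives $m^*=O\big((K^2/d)(1+r^{-1}\ln n)\big)$. Take the smallest of these bounds. ∎

### B. Discussion

We will use twice the inequality behind the Welch bound (see [11]): every non-zero square matrix $B$ satisfies
$$\operatorname{rank}B\ge|\operatorname{tr}B|^2/\|B\|_F^2. \tag{2}$$

For $K\ge2$, MB-coherence at the root forces any $K-1$ off-diagonal entries in a row of $A^HA$ to have moduli summing to less than one, whatever $d$ is. Hence $\|A^HA\|_F^2\le2n+n^2/(K-1)^2$, and (2) gives
$$m\ge\min\{n/4,(K-1)^2/2\}.$$
For $n\ge K^2$ and $r\ge\min(d,\ln n)$, Corollary 1 shows that the possible improvement over this guarantee on stable dictionaries has order exactly $\max(r,d)$. In the range of the corollary, going from one branch to $r$ branches changes $m^*$ by at most a constant factor.

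For a MIMO radar with $M$ transmitters and $N$ receivers, $m=MN$. If $n\ge K^2$ and $\alpha(A)$ is bounded below, uniform recovery by MBMP therefore needs $M+N=\Omega\big(K/\sqrt{\max(r,d)}\big)$ antennas, wherever they are placed.

These limits concern uniform recovery by MBMP. They do not contradict the typical-case gains observed in [1], and they do not apply to $\ell_1$ minimization.

## V. Conclusions

On stable dictionaries, the uniform saving that MBMP draws from snapshots and branches is limited by the larger of the two. Under the size restrictions of Corollary 1, this limit is attained when $r\ge\min(d,\ln n)$. Two questions remain open. One is whether the factor $\min(d,\ln n)/r$ is needed for smaller ranks. The other is whether the dependence on $\alpha(A)$ can be removed for $d>1$.

## VI. Appendix

### A. Two lemmas

The first lemma supplies directions that raise the rank of a signal while adding little to the score of any true atom.

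**Lemma 1.** Let $A_S$ have $K$ independent columns, let $\mathcal W$ be a subspace of dimension at most $K/4$, and let $r\le K/4$. There are orthonormal $f_1,\dots,f_r\in\operatorname{range}(A_S)\cap\mathcal W^\perp$ with
$$|a_i^Hf_j|^2\le\frac{16}K\operatorname{dist}^2(a_i,\mathcal W)\qquad(i\in S,\ j\le r).$$

*Proof:* We choose the vectors in turn. Let $\mathcal E$ be the part of $\operatorname{range}(A_S)$ orthogonal to $\mathcal W$ and to the vectors already chosen, so that $\dim\mathcal E\ge K/2$. Put $b_i=P_{\mathcal E}a_i/\operatorname{dist}(a_i,\mathcal W)$, with $b_i=0$ if the distance vanishes. These vectors span $\mathcal E$ and have norm at most one.

The operator $\sum_i b_ib_i^H$ on $\mathcal E$ has trace at most $K$. Its eigenvectors with eigenvalue at most $4$ therefore span a space $\mathcal E'$ of dimension at least $K/4$.

Take an extreme point $f$ of the compact convex set $\{f\in\mathcal E':|b_i^Hf|\le1\text{ for all }i\}$. At least $\dim\mathcal E'$ constraints are active. Otherwise $f$ could move both ways in a direction orthogonal to the active $b_i$. Thus $K/4\le\sum_i|b_i^Hf|^2\le4\|f\|^2$, and $f/\|f\|$ is the next vector. ∎

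For $C\subset S$, the *gain* of $g$ from $C$ to $S$ is
$$\|P_C^\perp a_g\|^2-\|P_S^\perp a_g\|^2=\|P_SP_C^\perp a_g\|^2.$$
It is nondecreasing in $S$. Set
$$D=r\lceil8d/r\rceil\le9\max(r,d),\qquad\Lambda=128/\sqrt\alpha.$$

**Lemma 2.** Let $A$ be $(K,r,d)$-safe, with $\alpha=\alpha(A)>0$ and $r+d\le K/4$. Let $C\subset S$, $|S|=K$, $G\cap S=\emptyset$, and $z_g=P_C^\perp a_g$. Suppose that for some $\theta>0$,
$$\sum_{g\in G}|a_i^Hz_g|^2\le(\theta/\Lambda)^2\qquad(i\in S).$$
Then fewer than $D$ members of $G$ gain $\theta$ or more from $C$ to $S$.

The sign-flipping step below is in the spirit of Bang's plank argument and Nazarov's version of it [10].

*Proof:* Suppose not, and shrink $G$ to $D$ such members. Let $W=A_S^\dagger A_G$ and $b_{ig}=\Lambda|a_i^Hz_g|/\theta$. The gain of $g$ equals $z_g^HP_Sa_g=\sum_iW_{ig}z_g^Ha_i$. Hence
$$\sum_gb_{ig}^2\le1\quad(i\in S),\qquad\sum_ib_{ig}|W_{ig}|\ge\Lambda\quad(g\in G). \tag{3}$$

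Split $G$ into $r$ equal groups, and let $j(g)$ be the group of $g$. Write $W_{ig}=\omega_{ig}|W_{ig}|$ with $|\omega_{ig}|=1$. For independent uniform signs $\varepsilon_g$, define
$$v_i=\sum_g\varepsilon_gb_{ig}\omega_{ig}e_{j(g)}\in\mathbb C^r,$$
where the $e_j$ are coordinate vectors. Let $\phi$ be the nearest-point projection onto the ball of radius $3$.

Let $Y=[y_1,\dots,y_r]$ be the unique matrix with columns in $\operatorname{range}(A_S)$ and $a_i^Hy_j=\phi(v_i)_j$ for $i\in S$. Then $\|Y\|_F^2\le9K/\alpha$, and
$$\xi_g:=a_g^Hy_{j(g)}=\sum_i\overline{W_{ig}}\,\phi(v_i)_{j(g)}.$$

Fix $g$, and let $v_i'$ be $v_i$ without its $g$-th term. Change $\varepsilon_g$ from $-1$ to $1$. Since $\operatorname{Re}\langle\phi(v)-\phi(v'),v-v'\rangle\ge0$, no term of $\operatorname{Re}\xi_g$ decreases. If $\|v_i'\|\le2$, the $i$-th term increases by exactly $2b_{ig}|W_{ig}|$.

By (3), $\Pr(\|v_i'\|>2)\le1/4$. By Markov's inequality, with probability at least $1/2$ the indices with $\|v_i'\|\le2$ carry at least half of $\sum_ib_{ig}|W_{ig}|$. The two possible values of $\xi_g$ then differ by at least $\Lambda$. Consequently
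$$\Pr(|\xi_g|\ge\Lambda/2)\ge1/4 .$$

Fix signs for which $|\xi_g|\ge\Lambda/2$ holds for at least $D/4$ indices. Put $t^2=72K/(\alpha r)$. Fewer than $r/8$ columns of $Y$ have norm above $t$, and their groups contain fewer than $D/8$ indices. Since $D/8\ge d$, there is a set $G'$ of $d$ indices with $|\xi_g|\ge\Lambda/2$ and $\|y_{j(g)}\|\le t$.

Apply Lemma 1 with $\mathcal W=\operatorname{range}[Y,A_{G'}]$. Let $Z=Y+t[f_1,\dots,f_r]$ and $\mathcal U=\operatorname{range}(Z)$. As $Z^HZ=Y^HY+t^2I$, the space $\mathcal U$ has dimension $r$. For $i\in S$,
$$\|P_{\mathcal U}a_i\|\le\frac{\|Z^Ha_i\|}t\le\frac{3+4\sqrt{72/\alpha}}t\le\frac{37}{t\sqrt\alpha}.$$
For $g\in G'$, testing against column $j(g)$ of $Z$ gives
$$\|P_{\mathcal U}a_g\|\ge\frac{\Lambda/2}{\sqrt2\,t}>\frac{45}{t\sqrt\alpha}.$$
This contradicts safety. ∎

### B. Proof of Theorem 1

Assume $n\ge8m$, and define
$$x=\Lambda^2D/K,\qquad\theta_s=16^{s+2}x.$$
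If $\theta_0\ge1$, then $m\ge K\ge K^2/(256\Lambda^2D)$, which is enough. Otherwise let $T\ge1$ be the least integer with $\theta_T\ge1$. Then $K>16^{T+1}\Lambda^2D$. In particular,
$$r+d\le K/4,\qquad(T+1)D\le K,\qquad\lfloor K/2^T\rfloor\ge2D.$$

*Step 1: atoms with short representations.* We use a standard leverage-score argument (compare [12]). Choose a uniform set $V$ of $\lfloor n/2\rfloor$ indices and a uniform $g\notin V$. Let $\pi$ be column $g$ of the projector $A_{V\cup g}^\dagger A_{V\cup g}$, and put $\ell_g=\pi_g=\|\pi\|^2$. The projector has trace at most $m$, so by symmetry $\mathbb E\ell_g\le2m/n$.

Hence, for some $V$, at least $n/4\ge K$ indices $g\notin V$ have $\ell_g\le4m/n\le1/2$. Since $A_{V\cup g}\pi=a_g$, each of them satisfies
$$a_g=A_Vc_g,\qquad\|c_g\|^2=\frac{\ell_g}{1-\ell_g}\le\frac{8m}n. \tag{4}$$
Let $G_T$ consist of $(T+1)D$ of these indices, and let $C_T=\emptyset$.

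*Step 2: repeated improvement.* For $s=T-1,\dots,0$ we construct $C_s\subset V$ and $G_s\subset G_T$, with $|C_s|\le K/2^s$ and $|G_s|=(s+1)D$, such that
$$\sum_{g\in G_s}|a_i^HP_{C_s}^\perp a_g|^2\le(\theta_s/\Lambda)^2\qquad(i\in V). \tag{5}$$

Suppose that stage $s\ge1$ is given. For every $S$ with $C_s\subset S\subset V$ and $|S|\le K$, fewer than $D$ members of $G_s$ gain $\theta_s$ or more from $C_s$ to $S$. For $s=T$, this holds because all gains are below one. For $s<T$, it follows from (5) and Lemma 2, after enlarging $S$ to size $K$ inside $V$.

Start from $C=C_s$ and perform $k=\lfloor K/2^s\rfloor$ steps. Call $g\in G_s$ *active* if its gain from $C_s$ to the current $C$ is below $\theta_s$. At each step, add to $C$ an index $i\in V$ that maximizes
$$E=\sum_{g\text{ active}}|a_i^HP_C^\perp a_g|^2 .$$
Throughout, $|C|\le K/2^{s-1}\le K$. Each step increases the gain of $g$ by at least $|a_i^HP_C^\perp a_g|^2$.

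Fewer than $D$ indices ever become inactive. Thus at least $k-D\ge K/2^{s+2}$ steps deactivate no index. Over these steps, each $g$ contributes less than $\theta_s$ to the sum of the values $E$. One of these steps therefore has
$$E\le\frac{(s+1)2^{s+2}D\theta_s}K\le\frac{16^sx\theta_s}{\Lambda^2}=\left(\frac{\theta_{s-1}}\Lambda\right)^2.$$
Let $C_{s-1}$ be the set $C$ just before that step, and let $G_{s-1}$ be any $sD$ indices active at that time. This gives (5) at stage $s-1$.

*Step 3: conclusion.* For $g\in G_0$, let $z_g=P_{C_0}^\perp a_g$. Since $|C_0|\le K$, (4) gives
$$\alpha\le\|z_g\|^2=z_g^HA_Vc_g\le\sqrt{8m/n}\,\|A_V^Hz_g\|.$$
Square, sum over $G_0$, and apply (5) to obtain
$$\alpha^2D\le4m(\theta_0/\Lambda)^2=2^{18}m\Lambda^2D^2/K^2.$$
Thus $m\ge2^{-32}\alpha^3K^2/D$, and $D\le9\max(r,d)$ completes the proof. ∎

### C. Proof of Theorem 2

If $r>K/32$, the claim follows from $m\ge K$. Otherwise put $\kappa=16r/K\le1/2$.

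*Step 1: a consequence of safety.* Let $|S|=K$, $g\notin S$ and $y\in\operatorname{range}(A_S)$. We claim that
$$|a_g^Hy|^2-\max_{i\in S}|a_i^Hy|^2\le2\kappa\|y-a_g\|^2. \tag{6}$$
This is trivial for $y=0$. Otherwise write $\varphi_i=|a_i^Hy|^2/\|y\|^2$ and $\varphi=\max_{i\in S}\varphi_i$. Let $\mathcal U$ be spanned by $y$ and $r-1$ vectors from Lemma 1 with $\mathcal W=\operatorname{span}(y)$. Safety gives $\varphi_g\le\varphi+\kappa(1-\varphi)$, and so $\varphi_g-\varphi\le2\kappa(1-\varphi_g)$. Now (6) follows from $\|y\|^2(1-\varphi_g)\le\|y-a_g\|^2$.

*Step 2: residuals do not collapse.* Let $g'\ne g$ maximize $|a_{g'}^Ha_g|$, and put $\sigma_g^2=1-|a_{g'}^Ha_g|^2>0$. Apply (6) to $y=P_Sa_g$, with $\tau=\|P_S^\perp a_g\|$. This gives $(1-\tau^2)^2-(1-\sigma_g^2)\le\tau^2$. Therefore
$$\|P_S^\perp a_g\|^2\ge\sigma_g^2/3\qquad(|S|\le K,\ g\notin S). \tag{7}$$
Here and in Step 3, a smaller set is first enlarged to size $K$.

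*Step 3: small single steps imply small total progress.* Let $C\subset S$, $|S|\le K$ and $g\notin S$. Put $z=P_C^\perp a_g$ and $\tau=\|z\|$. Suppose that adding any one index $i\ne g$ to $C$ gains at most $\eta\tau^2$. Equivalently, $|a_i^Hz|\le\sqrt\eta\,\tau\rho_i$, where $\rho_i=\|P_C^\perp a_i\|$. We claim that
$$\gamma:=\|P_Sz\|^2/\tau^2\le\max(2\sqrt\eta,4\kappa). \tag{8}$$

Assume $\gamma>2\sqrt\eta$, and take $y=P_Ca_g+(2/\gamma)P_Sz$. For $i\in S$,
$$|a_i^Hy|\le\sqrt{1-\rho_i^2}\sqrt{1-\tau^2}+\rho_i\tau\le1 .$$
Also $a_g^Hy=1+\tau^2$ and $\|y-a_g\|^2=(4/\gamma-3)\tau^2$. So (6) yields $2\tau^2\le8\kappa\tau^2/\gamma$, which proves (8).

*Step 4: greedy approximation by pairs.* Fix $g$ and start from $C_0=\{g'\}$. For $0\le j<J=\lfloor(K-1)/2\rfloor$, obtain $C_{j+1}$ from $C_j$ by adding at most two indices other than $g$, chosen to maximize the gain. Denote this gain by $\eta_j\|P_{C_j}^\perp a_g\|^2$, and put $\zeta_k=\min_{j<k}\eta_j$.

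By (7), $(1-\zeta_k)^k\ge1/3$, so $k\zeta_k\le\ln3$. For $2k\le J$, apply (8) from the set $C_j$ attaining $\zeta_k$ to the set $C_{2k}$:
$$\tfrac12k\zeta_{2k}\le1-(1-\zeta_{2k})^k\le\max(2\sqrt{\zeta_k},4\kappa).$$
Since $k\kappa\le4r$, the numbers $u_k=k^2\zeta_k$ satisfy $u_{2k}\le\max(16\sqrt{u_k},128r)$. Also $u_1\le1$. By induction, $u_k\le256r$ for every power of two $k\le J$.

The largest such $k$ is at least $K/8$. Hence some step has
$$\eta_j\le\eta:=2^{14}r/K^2 .$$
Let $z_g=P_{C_j}^\perp a_g$ for that step.

*Step 5: rank.* Let $b_i=P_{\{i'\}}^\perp a_i/\sigma_i$, a unit vector in the span of $a_i$ and $a_{i'}$. The $n\times n$ matrix $B_{gi}=z_g^Hb_i/\|z_g\|$ has rank at most $m$, and its entries have modulus at most one.

By (7), $B_{gg}=\|z_g\|/\sigma_g\ge1/\sqrt3$. If $g\notin\{i,i'\}$, the pair $\{i,i'\}$ was available in Step 4, so $|B_{gi}|^2\le\eta$. Now (2) gives
$$m\ge\frac{n^2/3}{2n+n^2\eta}\ge\min\left\{\frac n{12},\frac1{6\eta}\right\}.\qquad∎$$

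### D. Proof of Theorem 3

We compare the energies of true and wrong atoms, as in [5], [6]. Let $S$ be the true support. Call a node *correct* if $C\subset S$ and no index of $S'=S\setminus C$ has been excluded. The root is correct. We show that a correct node with $S'\ne\emptyset$ selects some true index. The best-ranked such index then gives a correct child.

Suppose that $|S'|\le r$, which includes the last level. Nondegeneracy gives $\mathcal U=\operatorname{range}(P_C^\perp A_{S'})$. True indices have score one, and wrong indices score less because any $K+1$ atoms are independent.

Suppose that $|S'|>r$. Then $\mathcal U$ has an orthonormal basis $U$ with $r$ columns, all in the range of $P_C^\perp A_{S'}$. Since $\sigma_{\min}^2(P_C^\perp A_{S'})\ge1/2$, the squared scores on $S'$ sum to at least $r/2$. The largest is thus at least $r/(2K)$.

Write $U=A_SR$, where $\|R\|^2\le2$ and $R$ has rank $r$. For any set $G$ of $d$ wrong indices, $\|A_G^HU\|_F^2\le2\Theta_{r,d}$, and $\|P_C^\perp a_g\|^2\ge1/2$ for $g\in G$. Their squared scores therefore sum to at most $4\Theta_{r,d}<rd/(2K)$. One of them scores strictly below the best true index, so $G$ cannot be the selected set.

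Thus $S$ is a leaf. Since $\delta_{2K}<1$, it is the only $K$-element support with zero residual. ∎

### E. Proof of Theorem 4

*(a)* Write $a_i=w_i/\|w_i\|$, where the $w_i\sim\mathcal{CN}(0,I_m)$ are the columns of $W$. For $m\ge c_1K\ln n$, the matrix $W/\sqrt m$ has $\delta_{2K}\le1/5$ with probability at least $1-1/n$. This is the standard Gaussian isometry bound [9, Ch. 9]. On this event, $\|w_i\|^2\ge4m/5$ for all $i$, and $A$ has $\delta_{2K}\le1/2$.

Let $q=\min(r,d)$, and let $O_G$ be an orthonormal basis of $\operatorname{range}(W_G)$ that depends only on $W_G$. Let $\mathcal N$ be a $1/2$-net of the spectral-norm unit ball of $\mathbb C^{d\times q}$, with $|\mathcal N|\le5^{2dq}$. On the event above,
$$\Theta_{r,d}\le\frac32\cdot\frac5{4m}\cdot4\max_{S,G}\max_{Q\in\mathcal N}\|Q^HO_G^HW_S\|_F^2 .$$

For fixed $S,G,Q$, the last squared norm is a sum of $Kq$ independent standard exponential variables with weights at most one. By Chernoff's bound, it exceeds $2Kq+2u$ with probability at most $e^{-u}$. There are at most $n^{2K}e^{4Kq}$ triples $(S,G,Q)$. Taking $u=3K\ln n+4Kq$ gives
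$$\Theta_{r,d}\le75K(q+\ln n)/m,$$
outside a further event of probability at most $1/n$. Since $q/(rd)=1/\max(r,d)$, Theorem 3 applies.

*(b)* We draw random atoms from the polynomial-phase family, whose low coherence is classical (see [14]). Isometry bounds for independent columns with finitely many moments are known [15]; we prove the simple version that we need.

Fix an integer $h>(6a+8)/\epsilon$ and a prime $p$ with
$$32h^2K^2/r<p\le64h^2K^2/r .$$
Set $m=p$. Draw the atoms independently as $p^{-1/2}(e^{2\pi\mathrm if(t)/p})_{t\in\mathbb F_p}$, where $f$ is a uniform polynomial over $\mathbb F_p$ of degree less than $2h$.

With probability at least $1-n^2p^{1-2h}\ge2/3$, no two of these polynomials differ by a constant. Weil's bound [13] states that $|\sum_te^{2\pi\mathrm if(t)/p}|\le(\deg f-1)\sqrt p$ when $1\le\deg f<p$. Hence, on this event,
$$\Theta_{r,1}\le4h^2K/p<r/(8K).$$

It remains to bound $\delta=\delta_{2K}$. The entries of an atom are $2h$-wise independent, so $\mathbb E|y^Ha_i|^{2h}\le h!/p^h$ for every fixed unit vector $y$. Put $\nu=K^{-1/2-\epsilon/4}$. Since $p\ge K^{1+\epsilon}$,
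$$\Pr(|y^Ha_i|>\nu)\le\beta:=h!\,K^{-\epsilon h/2}.$$

For each set $J$ of size $j\le2K$, take a $\nu$-net of the unit sphere of $\operatorname{range}(A_J)$, of size at most $(3/\nu)^{2j}\le K^{2j}$. The atoms outside $J$ are independent of this net. Consider the event that, for some $J$, some net point has correlation above $\nu$ with more than $j/2$ outside atoms. For large $K$, its probability is at most
$$\sum_{j\ge1}\big(nK^2\sqrt{n\beta}\big)^j\le1/3 .$$

Fix a dictionary that avoids both bad events. For every $|J|\le2K$ and every $y\in\operatorname{range}(A_J)$, at most $|J|/2$ outside atoms have $|y^Ha_i|>2\nu\|y\|$.

Let $x$ be a unit vector with at most $2K$ non-zero entries, and let $I,J$ be disjoint subsets of its support. Let $I'\subset I$ hold the exceptional indices for $y=A_Jx_J$, so that $|I'|\le|J|/2$. Then
$$|\langle A_Ix_I,A_Jx_J\rangle|\le2\nu\sqrt{2K(1+\delta)}+|\langle A_Jx_J,A_{I'}x_{I'}\rangle|.$$
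Repeat this with $(J,I')$ in place of $(I,J)$. After at most $\log_2(4K)$ uses, the last term vanishes.

For a uniformly random partition $(I,J)$ of the support, $\|Ax\|^2-1=4\,\mathbb E\langle A_Ix_I,A_Jx_J\rangle$. Therefore
$$\delta\le8\nu\sqrt{2K(1+\delta)}\,\log_2(4K),$$
which forces $\delta\le1/2$ for large $K$.

By Theorem 3 with $d=1$, the chain of best-ranked children reaches the true support. This chain belongs to the tree for every branch vector. ∎

## References

[1] M. Rossi, A. M. Haimovich, and Y. C. Eldar, "Multi-branch matching pursuit with applications to MIMO radar," arXiv:1312.5765, 2013.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, 2004.

[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[4] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

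[5] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

[6] S. Kwon, J. Wang, and B. Shim, "Multipath matching pursuit," *IEEE Trans. Inf. Theory*, 2014.

[7] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2012.

[8] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, 2008.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, 1998.

[11] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, 2009.

[12] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015.

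[13] A. Weil, "On some exponential sums," *Proc. Natl. Acad. Sci. USA*, 1948.

[14] J. L. Nelson and V. N. Temlyakov, "On the size of incoherent systems," *J. Approx. Theory*, 2011.

[15] O. Guédon, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "On the interval of fluctuation of the singular values of random matrices," *J. Eur. Math. Soc.*, 2017.
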